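# Pool Versus Stream: Tight Regret Exponents for Pricing Under Smooth Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

In the **pool** model of Cui, Jia and Lavastida, $n$ unit-demand customers check a posted price at Poisson times and leave once they buy. Every experiment depletes the market, so learning in a pool has been expected to cost more than learning from an i.i.d. **stream**. We show that for sufficiently smooth demand it costs less. Suppose that prices lie in $[0,1]$ and the monitoring rate is fixed and known. Suppose also that valuations are drawn independently from an unknown $\beta$-Hölder demand curve whose monopoly revenue is at least a small constant. We prove that the minimax regret is $n^{\alpha}$ up to a factor $O(\log^2 n)$, where $\alpha=\frac{\beta+1}{2\beta+1}$ for $1<\beta\le2$, $\alpha=\frac{\beta+1}{3\beta-1}$ for $2\le\beta\le1+\sqrt2$, and $\alpha=\frac{2\beta+1}{4\beta+1}$ for $\beta\ge1+\sqrt2$. The stream exponent is $\frac{\beta+1}{2\beta+1}$ throughout, so the pool has the smaller exponent exactly when $\beta>2$. The proof consists of two lower-bound constructions and one policy that matches the larger of them.

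## 1 Introduction

A publisher releasing a video game faces a fixed audience. Each player looks at the store now and then, buys the first time the price is acceptable, and never buys again. The publisher would like to start high and mark down, but the right speed depends on a demand curve that has not yet been observed.

[Cui et al., 2023] introduced the **pool** model to describe such markets. For $k$ prices they proved a regret bound of $\tilde O(k^{3/4}n^{3/4})$, which their revised version improves to $\tilde O(k^{2/3}n^{2/3})$. They left lower bounds open. They also gave a reason to expect higher regret than in the **stream** model, where each customer appears once: a price posted to a pool, however briefly, can affect the whole population.

We determine how far the regret can be reduced when demand is smooth. Depletion turns out to have two opposite effects. It helps because the best price keeps moving, so a small feature of the demand curve matters only briefly. It hurts because the opening prices depend on demand at the closing prices, which the seller must test before it wants to post them. Each effect gives a lower bound, and the smoothness decides which is larger.

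### 1.1 Our Contribution

We consider prices in $[0,1]$, a fixed known monitoring rate, and i.i.d. valuations. The demand curve lies in a known $\beta$-Hölder ball, $\beta>1$, and has monopoly revenue at least $r>0$. Revenue need not be concave or unimodal in the price. Let

$$
\alpha(\beta)=\begin{cases}\dfrac{\beta+1}{2\beta+1},&1<\beta\le2,\\[2mm] \dfrac{\beta+1}{3\beta-1},&2\le\beta\le1+\sqrt2,\\[2mm] \dfrac{2\beta+1}{4\beta+1},&\beta\ge1+\sqrt2.\end{cases}
$$

1. **Lower Bounds.** For all sufficiently small constants $r$, every policy has regret $\Omega(n^{\alpha(\beta)})$; see Theorem 3.1.

   a) **The Cost of Following the Markdown.** We hide many small bumps among the prices that the optimal policy passes through. This gives the first two regimes; see Section 3.2.

   b) **The Cost of Looking Ahead.** We hide one bump at a low price, and show that it changes the optimal timing of the *high* prices to first order. This gives the third regime; see Section 3.3.

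2. **A Matching Policy.** For every constant $r>0$, we give a policy with regret $O(n^{\alpha(\beta)}\log^2n)$; see Theorem 4.1. It rests on an index description of the optimal markdown (Proposition 2.7). The earlier bounds require no smoothness but never fall below $n^{2/3}$, whereas $\alpha(\beta)<2/3$.

3. **A Separation From the Stream.** On the same class of curves, the stream exponent is $\frac{\beta+1}{2\beta+1}$; see Remark 3.5. The pool exponent equals it for $1<\beta\le2$ and is strictly smaller for $\beta>2$. For $\beta\ge1+\sqrt2$, its excess over $1/2$ is exactly half that of the stream.

### 1.2 Literature Review

**Learning in the Pool Model.** The closest work is [Cui et al., 2023]. The model, the optimality of markdowns among non-adaptive policies, and the idea of debiasing sales for earlier purchases come from that paper. Its revised version also proves that revenue is concave in the time spent at each price. Lemma 2.5 makes their monotonicity and concavity statements quantitative, and Lemma 4.2 adapts debiasing to prices tested in any order.

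**Smooth Demand in the Stream Model.** [Kleinberg and Leighton, 2003] initiated the regret analysis of posted prices. [Wang et al., 2021] established the exponent $\frac{\beta+1}{2\beta+1}$ for smooth multimodal revenue. For general Hölder classes and extensions, see [Liu et al., 2021], [Ye and Jiang, 2024] and [Gong et al., 2026]. We borrow local polynomial approximation from this literature, and the technique of hiding a bump from it and from [Auer et al., 2002].

**Markdowns and Market Saturation.** Shadow-price descriptions of optimal pricing under saturation are classical [Kalish, 1983]. [Agrawal et al., 2021] study learning in the parametric Bass model and obtain regret of order $n^{2/3}$. [Jia et al., 2021] impose markdowns as a constraint on a stream. Our seller may raise the price freely.

**Online Learning Techniques.** Estimating a multiplier in a pilot phase follows [Devanur and Hayes, 2009]. Lemma 4.3 is an eluder-dimension argument [Russo and Van Roy, 2013], proved by the determinant exchange of [Awerbuch and Kleinberg, 2004]. The gain from a moving optimum resembles the effect of margin conditions in contextual bandits [Hu et al., 2022].

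## 2 Model and Preliminaries

We rescale time so that each customer monitors the price at Poisson rate $1$ and the season is $[0,\lambda]$. A customer buys, and leaves, at her first visit at which the price is at most her valuation.

The $n$ valuations are hidden and i.i.d., with *demand curve* $S(p)=\mathbb P(v\ge p)$ for $p\in[0,1]$. Valuations above $1$ are identified with $1$, and customers with $v<0$ never buy. We write $F$ for the measure on $[0,1]$ with density $-S'$ and an atom $S(1)$ at $1$.

**Definition 2.1** (Smooth Demand). Let $l$ be the largest integer less than $\beta$, and let
$$\|g\|_\beta=\sum_{j\le l}\|g^{(j)}\|_\infty+\sup_{p\ne p'}\frac{|g^{(l)}(p)-g^{(l)}(p')|}{|p-p'|^{\beta-l}}.$$
The class $\mathcal S=\mathcal S(\beta,L,r)$ consists of the non-increasing $S:[0,1]\to[0,1]$ with $\|S\|_\beta\le L$ and $\max_p pS(p)\ge r$.

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $(\beta,L,r,\lambda)$. We take $n$ large in terms of these parameters.

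**Policy.** A policy is a price process $(X_t)$ in $[0,1]$ that is predictable from past sale times and internal randomness. It knows $n,\lambda,\beta,L,r$.

**Fluid Quantities.** For a price path $(x_t)_{t\le H}$, let $\Lambda_t(v)=|\{s\le t:x_s\le v\}|$ and
$$S_t(p)=\int_{[p,1]}e^{-\Lambda_t(v)}dF(v),\qquad y_t=\int_0^tS_s(x_s)\,ds,\qquad \mathrm{Rev}_H(x,S)=\int_0^Hx_tS_t(x_t)\,dt.$$
For a deterministic path, these are the expected remaining demand, sales and revenue per customer. For almost every $t$,
$$\partial_tS_t(p)=-S_t(\max\{p,x_t\}).\tag{1}$$
We have $S_t(p)\ge e^{-t}S(p)$ and $1-y_t\ge e^{-t}$. Integrating (1) gives
$$S_t(x_t)+y_t\ge S(x_t),\tag{2}$$
with equality for *markdown* (non-increasing) paths. Let $\mathrm{OPT}_H(S)=\sup_x\mathrm{Rev}_H(x,S)$. We omit $H$ when $H=\lambda$.

**Definition 2.2** (Worst-case Regret). $\mathrm{Regret}(\pi)=\sup_{S\in\mathcal S}\{n\,\mathrm{OPT}(S)-\mathbb E_S[\text{revenue of }\pi]\}$.

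This is the non-adaptive benchmark of [Cui et al., 2023], for a seller who knows $S$. By the next lemma, allowing that seller to adapt changes it by only $O(\sqrt n)$.

### 2.1 What the Seller Observes

Let $Y_t$ be the number of sales by time $t$. For a policy, we evaluate the fluid quantities along its realized path.

**Lemma 2.3** (Sales Process). *Given the seller's history, $Y$ has intensity $(n-Y_{t-})\nu_t$, where $\nu_t=S_t(X_t)/(1-y_t)\le1$. It can be realized as $Y_t=\#\{j\le n:U_j\le y_t\}$ with $U_j$ i.i.d. uniform on $[0,1]$. The expected revenue is $n\,\mathbb E\,\mathrm{Rev}(X,S)+O(\sqrt n)$.*

*Proof.* The likelihood of a history factorizes over customers, and a survivor with valuation $v$ contributes $e^{-\Lambda_t(v)}$. So the survivors' valuations are conditionally i.i.d., with the prior reweighted by $e^{-\Lambda_t(v)}/(1-y_t)$. This gives the intensity. The process built from the $U_j$ has the same intensity, hence the same law. Finally, the intensity differs from $nS_t(X_t)$ by at most $|Y_{t-}-ny_t|$, and $\mathbb E\sup_t|Y_t-ny_t|\lesssim\sqrt n$ by the Dvoretzky–Kiefer–Wolfowitz inequality. ∎

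Let $\tau_t(I)$ be the time spent at prices in $I$ up to time $t$.

**Lemma 2.4** (Information Is Local). *Let $S(1)=\tilde S(1)\ge r$ and $|S-\tilde S|\le\varepsilon\mathbf 1_I$. For any policy and stopping time $\sigma\le\lambda$, the laws of the history up to $\sigma$ satisfy*
$$\mathrm{KL}(\mathbb P_S\,\|\,\mathbb P_{\tilde S})\lesssim n\varepsilon^2\,\mathbb E_S\,\tau_\sigma(I).$$

*Proof.* Fix a path and put $g_t=\tilde S_t-S_t$. By (1),
$$g_t(p)=g_0(p)-\int_0^tg_s(\max\{p,X_s\})\,ds,$$
so Grönwall's inequality gives $|g_t|\le e^\lambda\varepsilon$. If $p\notin I$, then $\max\{p,X_s\}\in I$ only when $X_s\in I$. A second application of Grönwall's inequality gives $\sup_{p\notin I}|g_t(p)|\lesssim\varepsilon\tau_t(I)$.

Hence $|y_t-\tilde y_t|\lesssim\varepsilon\tau_t(I)$ and $|\nu_t-\tilde\nu_t|\lesssim\varepsilon(\mathbf 1\{X_t\in I\}+\tau_t(I))$. Also $\tilde\nu_t\ge re^{-\lambda}$. The likelihood formula for counting processes now yields
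$$\mathrm{KL}=\mathbb E_S\int_0^\sigma(n-Y_t)\Big(\nu_t\log\frac{\nu_t}{\tilde\nu_t}-\nu_t+\tilde\nu_t\Big)dt\le n\,\mathbb E_S\int_0^\sigma\frac{(\nu_t-\tilde\nu_t)^2}{\tilde\nu_t}dt\lesssim n\varepsilon^2\,\mathbb E_S\tau_\sigma(I).\qquad∎$$

### 2.2 Optimization Under Known Demand

We need two descriptions of revenue. The first uses the *occupation measure* $\mu$ of a path, which records the time spent at each price. Put
$$T(p)=\mu[0,p],\qquad A(p)=\int_0^pe^{T(u)}du,\qquad \Phi(\mu,S)=\int\!\!\int_0^v\big(1-e^{-\mu[u,v]}\big)\,du\,dF(v).$$

**Lemma 2.5** (Occupation Formula). *For every horizon, $\mathrm{Rev}_H(x,S)\le\Phi(\mu,S)$, with equality for markdown paths. For horizon $\lambda$ and $S(1)\ge r$, the following also hold.*

*(a) For any time $t_0$ and prices $p<p'$,*
$$\Phi(\mu,S)-\mathrm{Rev}(x,S)\gtrsim(p'-p)\cdot|\{t\le t_0:x_t\le p\}|\cdot|\{t>t_0:x_t\ge p'\}|.$$

*(b) Let $\bar\mu$ be another occupation measure and $\bar G(p)=\bar A(p)\int_{[p,1]}e^{-\bar T}dF$. Then*
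$$\Phi(\mu,S)=\Phi(\bar\mu,S)+\int\bar G\,d(\mu-\bar\mu)-Q,\qquad Q\asymp\|T-\bar T\|_2^2.$$
*In particular, if $\bar\mu$ is optimal, then $\mathrm{OPT}(S)-\Phi(\mu,S)\gtrsim\|T-\bar T\|_2^2$.*

*(c) If $g\ge0$ is smooth and supported in $[\frac14,\frac78]$, then $\Phi(\mu,S+g)-\Phi(\mu,S)\asymp\int g\,d\mu$.*

*Proof.* The inner integral in $\Phi$ is the expected highest affordable price among all of a customer's Poisson visit times. She pays at most this price, and exactly this price under a markdown.

For (a), consider a customer with valuation $1$ who has one visit in each of the two time sets and no other visit. This has probability $S(1)e^{-\lambda}$ times the product of their measures. She pays at least $p'-p$ less than her highest affordable price.

For (b), use $\mu[u,v]=T(v)-T(u)$ for almost every $u$, and expand $1-e^{-s}$ to second order. The linear term is as stated. With $D=T-\bar T$, the remainder is
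$$Q\asymp\int\!\!\int_0^v(D(v)-D(u))^2\,du\,dF(v).$$
Since $D(1)=0$, the atom at $1$ gives $Q\gtrsim\|D\|_2^2$, and the bounded density gives the reverse bound. At an optimum the linear term is non-positive.

For (c), the inner integral equals $V(v)=v-A(v)e^{-T(v)}$. Integration by parts shows that the difference is $\int g\,dV$. On $[\frac14,1]$ we have $dV=A\,d(-e^{-T})\asymp d\mu$. ∎

The second description uses an index. Let $c_0=re^{-\lambda}$. For a *multiplier* $c\in[c_0,1]$, a *state* $z<1$ and a price $p\in[0,1]$, define
$$J(p,z)=S(p)-\frac c{p-z}\quad(p>z),\qquad \psi(z)=\max_pJ(p,z),$$
with $J=-\infty$ for $p\le z$. Let $q(z)$ be the largest maximizer. It is non-decreasing, because $\partial_p\partial_zJ>0$. Define
$$z^*=\inf\{z\ge0:\psi(z)\le0\},\qquad \theta(c,S)=\int_0^{z^*}\frac{dz}{q(z)-z}.$$
The *index path* starts at $z_0=z^*$, posts $q(z_t)$, and moves by $\dot z_t=-(q(z_t)-z_t)$ until it reaches $0$. It is a markdown path of duration $\theta(c,S)$.

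Let $\omega=c_0^2/2$ and $\mathcal Z=[-\omega/2,\,1-c_0]$. Then $z^*\in\mathcal Z$, since $\psi(1-c_0)\le0$. For $z\in\mathcal Z$ we have $J(1,z)\ge-1/c_0$, whereas $J(p,z)<-1/c_0$ if $p-z<\omega$. Thus
$$\text{every maximizer at }z\in\mathcal Z\text{ satisfies }p-z\ge\omega.\tag{3}$$
So $\psi$ is Lipschitz on $\mathcal Z$, and the envelope theorem gives, almost everywhere,
$$\psi'=-cu^2,\qquad\text{where } u(z)=\frac1{q(z)-z}\in\Big[\frac12,\frac1\omega\Big].\tag{4}$$

The maximizer can jump under a tiny change of $S$. The duration of the index path is nevertheless stable.

**Lemma 2.6** (Stability). *(a) Changing $(c,S)$ to $(\tilde c,\tilde S)$ changes $\psi$ on $\mathcal Z$, $z^*$ and $\theta$ by $O(|c-\tilde c|+\|S-\tilde S\|_\infty)$.*

*(b) If $c<\tilde c$ and $\theta(\tilde c,S)>0$, then $\theta(c,S)-\theta(\tilde c,S)\gtrsim\tilde c-c$.*

*Proof.* (a) The bound for $\psi$ follows from (3), and the bound for $z^*$ then follows from (4). By (4) again,
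$$u-\tilde u=\frac{(\tilde\psi/\tilde c-\psi/c)'}{u+\tilde u}.$$
Since $q$ and $\tilde q$ are monotone, $1/(u+\tilde u)$ has supremum and total variation $O(1)$. Integrate by parts over $[0,\min\{z^*,\tilde z^*\}]$. The rest of the integral defining $\theta$ contributes $O(|z^*-\tilde z^*|)$.

(b) The difference $\tilde J-J$ is increasing in $p$, so $\tilde q\ge q$ and $\tilde u\le u$. Also $\tilde\psi\le\psi-(\tilde c-c)$ for $z\ge0$. Since $\psi$ is Lipschitz, $z^*-\tilde z^*\gtrsim\tilde c-c$. ∎

**Proposition 2.7** (Optimal Markdown). *Let $S\in\mathcal S$. For every $H>0$ and $c\in[c_0,1]$,*
$$\mathrm{OPT}_H(S)\le cH+\int_0^{z^*}\psi(z)\,dz.\tag{5}$$
*If $\theta(c,S)=H$, the index path attains this bound. Such a $c$ exists for every $H\in(0,\lambda]$.*

*Proof.* For any path let $W_t=\int_t^He^{t-s}x_s\,ds$, so that $\dot W=-(x-W)$ and $W_H=0$. Since $W_ty_t$ vanishes at both endpoints,
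$$\mathrm{Rev}_H(x,S)=\int_0^H(x_t-W_t)\big(S_t(x_t)+y_t\big)dt.$$
By (2), whenever $x\ge W$ throughout,
$$\mathrm{Rev}_H(x,S)\ge\int_0^H(x_t-W_t)S(x_t)\,dt,\tag{6}$$
with equality for markdown paths. For a markdown path, therefore,
$$\mathrm{Rev}_H-cH\le\int_0^H(x_t-W_t)\max\{\psi(W_t),0\}\,dt\le\int_0^{z^*}\psi.$$
Together with Lemma 2.5, this proves (5). The index path has $W_t=z_t$, so it attains equality.

For existence, let $H_0=\theta(c_0,S)$. By (5), $\mathrm{OPT}_{H_0+s}\le\mathrm{OPT}_{H_0}+c_0s$. Appending the monopoly price for time $s$ earns at least $rse^{-H_0-s}$. Letting $s\to0$ gives $H_0\ge\lambda$. Finally, $\theta(1,S)=0$, and $\theta$ is continuous in $c$. ∎

## 3 Lower Bounds for Adaptive Policies

**Theorem 3.1** (Regret Lower Bound). *For every $\beta>1$ and $L,\lambda>0$, there is $r_0>0$ such that, for $0<r\le r_0$ and all sufficiently large $n$, every policy satisfies $\mathrm{Regret}(\pi)\gtrsim n^{\alpha(\beta)}$.*

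Since $\alpha(\beta)>1/2$, Lemma 2.3 reduces the theorem to a bound on the expectation of
$$\mathrm{Loss}=\mathrm{OPT}(S)-\mathrm{Rev}(X,S).$$

### 3.1 Designing Demand From the Optimal Policy

We choose a markdown first, and then a demand curve for which it is optimal. Fix smooth functions $\zeta,\chi:[0,1]\to[0,1]$ such that:

- $\zeta=0$ on $[0,\frac12]$, $\zeta'>0$ on $(\frac12,1]$, and $\zeta(1)=\frac12$;
- $\chi=0$ on $[0,\frac18]$ and $\chi=1$ on $[\frac14,1]$.

For $\kappa\in[0,1]$, let $\bar\mu$ have distribution function $\bar T=\kappa\lambda\zeta$ on $[0,1)$, with the rest of its mass $\lambda$ at price $1$. A small $\kappa$ means a fast markdown. Let $\ell(p)=\bar A(p)e^{-\kappa\lambda\zeta(p)}\le p$, and define $\bar S$ by
$$-\bar S'=\gamma\chi/\ell^2,\qquad \bar S(1)=\gamma e^\lambda/\bar A(1).$$
Fix $\gamma>0$ so small that $\|\bar S\|_\beta\le L/2$ and $\bar S(0)\le1$ for all $\kappa$. Then $\bar S(1)\ge\gamma$, and $-\bar S'\ge\gamma$ on $[\frac14,1]$. We set $r_0=\gamma$. Decreasing $r$ only enlarges the class, so we assume $r=\gamma$.

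**Lemma 3.2** (Base Instance). *For $\bar S$ we have $\bar G\le\gamma$, with equality on $[\frac14,1]$. Hence $\bar\mu$ is optimal.*

*Proof.* For $p>0$,
$$\int_{[p,1]}e^{-\bar T}dF=\frac\gamma{\bar A(1)}+\gamma\int_p^1\chi\,\frac{\bar A'}{\bar A^2}\le\frac\gamma{\bar A(p)},$$
with equality for $p\ge\frac14$. Apply Lemma 2.5(b). ∎

Fix a smooth bump $B\ge0$ supported in $(0,1)$ with maximum $1$. A *needle* in the cell $[p_0,p_0+w)$ is the function
$$\varepsilon B\big((p-p_0)/w\big),\qquad \varepsilon=aw^\beta.$$
For a small constant $a\le1$ and all small $w$, adding needles in disjoint cells of $[\frac14,\frac78]$ keeps $\bar S$ in $\mathcal S$. Indeed, their sum has Hölder norm $O(a)$ and slope $O(w^{\beta-1})$.

### 3.2 The Cost of Following the Markdown

We choose constants $a_0\le1$, $M$, $K_0\in\mathbb N$ and $\rho$, in that order. Put
$$w=\rho\,n^{-1/\max\{2\beta+1,\,3\beta-1\}},\qquad K=K_0\lceil w^{\beta/2-1}\rceil,\qquad h=Kw,\qquad \kappa=a_0\varepsilon/h^2.$$
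Then $h\to0$ and $\kappa\le\min\{1,w^{\beta-2}\}$. Place $\lfloor1/(4h)\rfloor$ consecutive blocks of width $h$ in $[\frac58,\frac78]$, and divide each into $K$ cells. In each block $j$, put one needle in an independent uniformly random cell $\iota_j$. Call the resulting curve $S^\iota$.

**The Informed Seller.** Move the mass that $\bar\mu$ gives each block to the peak of its needle. This changes $\bar T$ by $O(\kappa h)$. By Lemmas 2.5(b) and 3.2, it costs $O(\kappa^2h^2)=O(a_0\varepsilon\kappa)$ on $\bar S$. By Lemma 2.5(c), the needles add $\Omega(\varepsilon\kappa)$. Fixing $a_0$ small gives a constant $a_1>0$ with
$$\mathrm{OPT}(S^\iota)\ge\mathrm{OPT}(\bar S)+2a_1\varepsilon\kappa.\tag{7}$$

**Lingering Is Expensive.** For any path, let $\tau_j$ be its time in block $j$, and $\tau_{j,i}$ its time in cell $i$ of that block. Lemma 2.5 gives constants $a_2,C>0$ with
$$\mathrm{Rev}(x,S^\iota)\le\mathrm{OPT}(\bar S)-a_2\|T-\bar T\|_2^2+C\varepsilon\sum_j\tau_{j,\iota_j}.\tag{8}$$
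For $p$ in the interval of length $h$ just left of block $j$,
$$\tau_j\le T(p+2h)-T(p)\le|(T-\bar T)(p+2h)|+|(T-\bar T)(p)|+O(\kappa h).$$
Squaring, integrating over $p$ and summing over $j$ gives $h\sum_j\tau_j^2\lesssim\|T-\bar T\|_2^2+\kappa^2h^2$. Hence
$$\varepsilon\sum_j\tau_j\mathbf 1\{\tau_j\ge M\kappa h\}\le\frac{\varepsilon\sum_j\tau_j^2}{M\kappa h}\lesssim\frac{\|T-\bar T\|_2^2+\varepsilon\kappa}M.$$
Put $\tau'_{j,i}=\tau_{j,i}\mathbf 1\{\tau_j<M\kappa h\}$. For a large constant $M$, (7) and (8) imply that every path satisfies
$$\mathrm{Loss}\ge a_1\varepsilon\kappa-C\varepsilon\sum_j\tau'_{j,\iota_j}.\tag{9}$$

**A Short Search Fails.** Fix $j$ and the needles in all other blocks. Let $\mathbb P_i$ be the law with $\iota_j=i$, and $\mathbb P_0$ the law with no needle in block $j$. Stop when the time in block $j$ reaches $M\kappa h$, or at time $\lambda$.

The stopped history determines every $\tau'_{j,i}$, and $\sum_i\tau'_{j,i}\le M\kappa h$. By Lemma 2.4, the stopped laws satisfy $\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\lesssim n\varepsilon^2M\kappa h$. Pinsker's and Jensen's inequalities give
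$$\frac1K\sum_i\mathbb E_i\tau'_{j,i}\lesssim M\kappa h\Big(\frac1K+\sqrt{Mn\varepsilon^2\kappa w}\Big).$$
Here $K\ge K_0$ and $n\varepsilon^2\kappa w\le\rho^{\max\{2\beta+1,3\beta-1\}}$, and there are at most $1/h$ blocks. Taking $K_0$ large and $\rho$ small in (9) gives, on average over $\iota$,
$$\mathbb E\,\mathrm{Loss}\ge a_1\varepsilon\kappa/2\asymp w^\beta\min\{1,w^{\beta-2}\}.$$
After multiplication by $n$, this is of order $n^{\frac{\beta+1}{2\beta+1}}$ for $\beta\le2$ and $n^{\frac{\beta+1}{3\beta-1}}$ for $\beta\ge2$. This proves Theorem 3.1 for $\beta\le1+\sqrt2$.

### 3.3 The Cost of Looking Ahead

Now take $\kappa=1$ and $w=\rho\,n^{-1/(4\beta+1)}$, with a new constant $\rho$. The optimal path for $S^0=\bar S$ never goes below $\frac12$. Place $K=\lfloor1/(8w)\rfloor$ disjoint cells $I_1,\dots,I_K$ in $[\frac14,\frac38]$, and let $S^i$ be $\bar S$ plus a needle in $I_i$. Let $T^i$ be the distribution function of the optimal occupation measure for $S^i$, which is unique by Lemma 2.5(b).

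**Lemma 3.3** (A Low Needle Moves the High Prices). *For $i\ge1$ and $p\in[\frac78,1)$, we have $T^i(p)-\bar T(p)\gtrsim\varepsilon$.*

*Proof.* Put $Z_s(p)=p-s\ell(p)$. Then $Z_1=0$ on $[0,\frac12]$, and $Z_1'=\lambda\zeta'\ell$. For the curve $\bar S$ and multiplier $s^2\gamma$,
$$\partial_pJ(p,z)=\frac{s^2\gamma}{(p-z)^2}-\frac{\gamma\chi(p)}{\ell(p)^2}.\tag{10}$$
For $p\ge\frac14$ with $p>z$, this has the sign of $z-Z_s(p)$.

*Step 1: the base curve.* Take $s=1$, and use the subscript $0$ for this case. By (10), every price in $[\frac14,\frac12]$ is a maximizer at $z=0$. For $z>0$ the maximizer is unique: it is $q_0(z)=Z_1^{-1}(z)>\frac12$ when $z\le Z_1(1)$, and $1$ otherwise. The root of $\psi_0$ satisfies $1-z^*=\gamma/\bar S(1)=e^{-\lambda/2}\ell(1)$. Therefore
$$\theta(\gamma,\bar S)=\int_{1/2}^1\frac{Z_1'}{\ell}+\log\frac{\ell(1)}{1-z^*}=\frac\lambda2+\frac\lambda2=\lambda.$$

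*Step 2: the needle lengthens the index path.* Use the subscript $i$ for $(\gamma,S^i)$. We have $\psi_i\ge\psi_0$ and $\psi_i(0)=\psi_0(0)+\varepsilon$. For $z>0$, either $q_i(z)\in I_i$, or $q_i(z)=q_0(z)$ and $\psi_i(z)=\psi_0(z)$. By monotonicity, the first case holds on an initial interval, with right endpoint $z_1$.

On that interval $u_i-u_0\ge\frac18$, and (4) gives
$$0\le\psi_i(z)-\psi_0(z)=\varepsilon-\gamma\int_0^z(u_i^2-u_0^2).$$
So $z_1\lesssim\varepsilon$, the root $z^*$ is unchanged, and $\gamma\int_0^{z_1}(u_i^2-u_0^2)=\varepsilon$. It follows that
$$\theta(\gamma,S^i)-\lambda=\int_0^{z_1}(u_i-u_0)\asymp\varepsilon.$$
By Lemma 2.6, $\theta(s^2\gamma,S^i)=\lambda$ for some $s>1$ with $s-1\asymp\varepsilon$. The corresponding index path is optimal for $S^i$ by Proposition 2.7.

*Step 3: the new multiplier shortens the opening.* Consider $(s^2\gamma,S^i)$. Its maximizer at the state $Z_1(\frac34)$ tends to $\frac34$ as $\varepsilon\to0$, uniformly in $i$, because the limiting maximizer is unique. Hence $q(z)\ge\frac58$ for all $z\ge Z_1(\frac34)$.

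On $[\frac58,1]$ the needle vanishes, and $Z_s$ is strictly increasing for small $\varepsilon$. By (10), $q=Z_s^{-1}$ on $[Z_s(\frac78),Z_s(1)]$, and $q=1$ at larger states. The root satisfies $1-z^*=s^2e^{-\lambda/2}\ell(1)<s\ell(1)$. The time spent above $p\in[\frac78,1)$ is therefore
$$\lambda-T^i(p)=\frac\lambda2-\log s+\int_p^1\Big(\frac1{s\ell}-\frac{\ell'}\ell\Big).$$
At $s=1$ the right side equals $\lambda-\bar T(p)$. Thus $T^i(p)-\bar T(p)\ge\log s\gtrsim\varepsilon$. ∎

Let $t_0=\lambda-\bar T(\frac34)$ be the time at which the base path reaches the price $\frac34$. Define
$$\Pi=\tau_{t_0}([0,\tfrac38]),\qquad \Xi=\int_0^{t_0}(x_t-\tfrac78)_+\,dt,\qquad \xi_i=\int_{7/8}^1(\lambda-T^i(p))\,dp.$$
Thus $\Pi$ is the time spent on early tests of low prices, and $\Xi$ records the early use of high prices.

**Lemma 3.4** (Near-optimal Paths). *If a path has $\mathrm{Loss}\le\varepsilon^2$ on $S^i$, where $0\le i\le K$, then $\Pi\lesssim\mathrm{Loss}$ and $|\Xi-\xi_i|\lesssim\sqrt{\mathrm{Loss}}$.*

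*Proof.* By Lemma 2.5(b,c), $\|T-T^i\|_2^2\lesssim\mathrm{Loss}$ and $\|T-\bar T\|_2^2\lesssim\varepsilon$. Since $T$ is monotone and $\bar T$ is continuous below $1$, the difference $T-\bar T$ is $o(1)$ at $\frac58$ and at $\frac{13}{16}$, uniformly over such paths.

So the total time above $\frac58$ exceeds $t_0$ by a positive constant, and at least that much of it comes after $t_0$. Lemma 2.5(a) with the prices $\frac38<\frac58$ gives $\Pi\lesssim\mathrm{Loss}$.

Likewise, the total time at or below $\frac{13}{16}$ exceeds $\lambda-t_0$ by a positive constant, and at least that much of it comes before $t_0$. By Lemma 2.5(a), the time after $t_0$ at prices of at least $\frac78$ is $O(\mathrm{Loss})$. Hence $\Xi=\int_{7/8}^1(\lambda-T)+O(\mathrm{Loss})$, which gives the second claim. ∎

We now finish the proof of Theorem 3.1. By Lemma 3.3, there is a constant $a_3>0$ with $\xi_0-\xi_i\ge2a_3\varepsilon$ for all $i\ge1$. Consider the event
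$$\mathcal E=\{\Pi<\varepsilon^2,\ \ \Xi>\xi_0-a_3\varepsilon\}.$$
Suppose a policy has $\mathbb E_i\,\mathrm{Loss}\le a_4\varepsilon^2$ on $S^i$ for every $0\le i\le K$. If the constant $a_4$ is small, Markov's inequality and Lemma 3.4 give $\mathbb P_0(\mathcal E)\ge0.9$, and $\mathbb P_i(\mathcal E)\le0.1$ for all $i\ge1$.

Stop at $t_0$, or earlier if the time in $[0,\frac38]$ reaches $\varepsilon^2$. The stopped history determines $\mathcal E$. By Lemma 2.4, for some $i\ge1$ the stopped laws satisfy
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\lesssim n\varepsilon^4/K\lesssim\rho^{4\beta+1}.$$
For small $\rho$, this contradicts Pinsker's inequality. The regret is therefore at least $a_4n\varepsilon^2-O(\sqrt n)\gtrsim n^{\frac{2\beta+1}{4\beta+1}}$. ∎

**Remark 3.5** (The Stream on the Same Class). The upper bound $\tilde O(n^{\frac{\beta+1}{2\beta+1}})$ of [Liu et al., 2021], for bandits with a $\beta$-Hölder reward on $[0,1]$, applies to a stream with $S\in\mathcal S$. The standard lower-bound construction also fits in $\mathcal S$. Take $-S'=\gamma\chi/p^2$ and $S(1)=\gamma$, so that every price in $[\frac14,1]$ maximizes $pS(p)$. Add one needle of width $w=\rho n^{-1/(2\beta+1)}$. For small $\rho$, Pinsker's inequality gives a needle position whose cell is missed by at least half of the $n$ offers in expectation. Each miss costs at least $\varepsilon/4$.

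## 4 Low-Regret Adaptive Policy

**Theorem 4.1** (Matching Upper Bound). *For every $\beta>1$ and $L,r,\lambda>0$ with $\mathcal S$ non-empty, Algorithm 1 has regret $O(n^{\alpha(\beta)}\log^2n)$.*

The policy first estimates the multiplier. It then follows the index path, testing only prices that might currently be optimal. Let $N=n/\log^2n$ and $b=\min\{\beta,3\}$, and put
$$w_0=N^{-\frac1{4\beta+1}},\quad \Delta=w_0^\beta,\quad w=N^{-1/\max\{2b+1,\,3b-1\}},\quad \varepsilon=w^b,\quad \eta=\frac1{N\varepsilon^2},\quad R=\frac{\varepsilon\eta}w.$$
If $b\le2$, then $\eta=w$ and $R=\varepsilon$. If $b\ge2$, then $\eta=\varepsilon/w$ and $R=\eta^2$. In both cases,
$$\eta^2\le R,\qquad R+\Delta^2\asymp N^{\alpha(\beta)-1}\le n^{\alpha(\beta)-1}\log n.\tag{11}$$

To *measure $p$ to accuracy $\delta$* is to post it for time $1/(N\delta^2)$ and compute the estimate (12) below. The *confidence set* $\mathcal C$ consists of the curves in $\mathcal S$ that match every completed measurement to its accuracy. It is compact in the supremum norm. The *width* at $p$ is $\max_{S_1,S_2\in\mathcal C}|S_1(p)-S_2(p)|$. The constant $M\ge100$ is fixed in Lemma 4.3.

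> **Algorithm 1: Calibrate-then-Track**
>
> *Calibration phase*
>
> 1. Measure $\lceil1/w_0\rceil+1$ equally spaced prices from $0$ to $1$ to accuracy $\Delta$. Let $H$ be the remaining time.
> 2. Choose $\hat S\in\mathcal C$ and $\hat c\in[c_0,1]$ with $\theta(\hat c,\hat S)=H$. Start the state at the corresponding root $\hat z$. From now on, $\dot z=-(X_t-z)$.
>
> *Tracking phase: repeat until the season ends*
>
> 3. Let $P$ be the set of prices $p>z$ that maximize $\tilde S(p)-\hat c/(p-z)$ for some $\tilde S\in\mathcal C$. Let $\delta$ be the largest width on $P$.
> 4. If $\delta>M\varepsilon$, measure a price in $P$ of width $\delta$ to accuracy $\delta/100$ (a *learning round*).
> 5. Otherwise, post $\max P$ for time $\eta$ (an *earning round*).
>
> If $\mathcal C$ becomes empty or $z$ reaches $-\omega/2$, abort and post $1$.

### 4.1 Debiasing in Any Order

Suppose $p$ is measured on $[t,t+s]$. Let $\bar p=\lfloor np\rfloor/n$ and $m_u=\exp|\{u'\le u:X_{u'}<\bar p\}|$. We estimate $S(p)$ by
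$$m_t\,\frac{Y_{t+s}-Y_t}{n(1-e^{-s})}+\frac1n\int_0^tm_u\mathbf 1\{X_u\ge\bar p\}\,dY_u.\tag{12}$$

**Lemma 4.2** (Accuracy). *With probability $1-O(1/n)$, every completed measurement with accuracy $\delta\le1$ has error at most $\delta$.*

*Proof.* By (1), $d(m_uS_u(\bar p))=-m_u\mathbf 1\{X_u\ge\bar p\}\,dy_u$. Also $y_{t+s}-y_t=(1-e^{-s})S_t(p)$, and replacing $p$ by $\bar p$ changes $S(p)$ and $S_t(p)$ by $O(1/n)$. So (12), with $ny$ in place of $Y$, equals $S(p)+O(1/n)$.

Use the representation in Lemma 2.3. By Bernstein's inequality and a union bound over endpoints in $\frac1n\mathbb Z$, with probability $1-O(1/n)$ every interval $I\subseteq[0,1]$ contains
$$n|I|+O\big(\sqrt{n|I|\log n}+\log n\big)$$
of the $U_j$. Since $ns=\delta^{-2}\log^2n$, the first term of (12) has error $O(\delta/\sqrt{\log n})$.

On the same event, the intensity of $Y$ is within $O(\sqrt{n\log n})$ of $n\dot y$. For each fixed $\bar p$, the integral in (12) minus its compensator is a martingale with jumps $O(1)$ and predictable variation $O(n)$. Apply Freedman's inequality and a union bound over the $n+1$ values of $\bar p$. With probability $1-O(1/n)$, the second term has error $O(\sqrt{\log n/n})$ for all $t$ and $\bar p$. This too is $O(\delta/\sqrt{\log n})$, because $s\le\lambda$. ∎

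We work on this event from now on, so $S\in\mathcal C$ at all times. Calibration takes time $\lambda-H\asymp1/(Nw_0\Delta^2)=\Delta^2$. Polynomial interpolation at $l+1$ neighboring grid points gives
$$\|\hat S-S\|_\infty\lesssim\Delta.\tag{13}$$

### 4.2 Counting the Learning Rounds

**Lemma 4.3** (Few Measurements). *For a large enough constant $M$, the learning rounds have total duration $O(\eta w^{-1}\log n)$. The sum over these rounds of $\delta$ times the duration is $O(R\log n)$.*

*Proof.* Fix a price interval of length $w$ and a number $d\ge M\varepsilon$. Let $p_1,p_2,\dots$ be the successive prices in this interval at which a learning round has $\delta\in(d,2d]$. Write $\Gamma(p)=(1,p,p^2)$, and let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the unit vectors.

When $p_i$ is selected, two curves in $\mathcal C$ have a difference $g$ with $g(p_i)>d$ and $|g(p_j)|\le d/25$ for $j<i$. On the interval, $g$ is within $O(\varepsilon)$ of a Taylor polynomial of degree at most $2$ with coefficients $O(1)$. For large $M$, this polynomial defines a linear functional that is at least $0.9d$ at $\Gamma(p_i)$, and at most $d/20$ in absolute value on
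$$\mathcal V_{i-1}=\{\varepsilon\mathbf e_1,\varepsilon\mathbf e_2,\varepsilon\mathbf e_3,\Gamma(p_1),\dots,\Gamma(p_{i-1})\}.$$

Expand $\Gamma(p_i)$ in a triple from $\mathcal V_{i-1}$ of largest absolute determinant. Some coefficient has absolute value at least $6$. Exchanging that vector for $\Gamma(p_i)$ multiplies the determinant by at least $6$. The largest determinant starts at $\varepsilon^3$ and stays $O(1)$, so there are $O(\log n)$ such rounds.

Each lasts $O(1/(Nd^2))$. Summing over $O(1/w)$ intervals and over $d=2^jM\varepsilon$, $j\ge0$, proves both claims. ∎

### 4.3 Tracking the Optimal Price

From here on, $J,\psi,q,u,z^*$ refer to the pair $(\hat c,S)$. It is convenient to replace $1/(p-z)$ by $\varphi(p-z)$, where $\varphi$ is smooth on $\mathbb R$, satisfies $\varphi''\asymp1$, and agrees with the reciprocal on $[\omega,2]$. The proof of (3) still applies. So the maxima and maximizers on $\mathcal Z$ are unchanged for every curve in $\mathcal S$. Now $q$ is defined and monotone on all of $\mathbb R$, and
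$$\partial_p\partial_zJ\asymp1.\tag{14}$$

Write $\mathrm{gap}(p,z)=\psi(z)-J(p,z)$. If $h>0$ and $p>q(z+h)$, then (14) gives
$$\mathrm{gap}(p,z)\ge J(q(z+h),z)-J(p,z)\gtrsim h\,(p-q(z+h)).$$
The case $p<q(z-h)$ is symmetric. Thus, for a constant $C$,
$$q(z-h)-\frac{C\,\mathrm{gap}(p,z)}h\le p\le q(z+h)+\frac{C\,\mathrm{gap}(p,z)}h.\tag{15}$$
Since $q$ is monotone with values in $[0,1]$,
$$\int_{\mathbb R}\big(q(z+h)-q(z-h)\big)dz\le2h.\tag{16}$$

By (3), the state decreases at a speed between $\omega$ and $2$. We can therefore view the posted price as a function $X(z)$ on $[z_{\rm end},\hat z]$, where $z_{\rm end}$ is the state at which tracking ends. Define
$$E=\int_{z_{\rm end}}^{\hat z}\mathrm{gap}(X(z),z)\,dz,\qquad D=\int_{z_{\rm end}}^{\hat z}|X(z)-q(z)|\,dz.$$
By (15) and (16), $D\lesssim h+E/h$ for every $h>0$. Hence $D\lesssim\sqrt E$.

**Lemma 4.4** (Tracking Error). *$E\lesssim R\log n$.*

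*Proof.* Every round lasts at most $\eta$. Consider a round that starts at state $z^\circ$ and posts $p$, a maximizer for $\tilde S\in\mathcal C$. Put $g=\tilde S-S$. For every price $p'$,
$$J(p',z^\circ)-J(p,z^\circ)\le g(p)-g(p').$$
Taking $p'=q(z^\circ)\in P$ gives $\mathrm{gap}(p,z^\circ)\le2\delta$. For any state $z$ in the round, taking $p'=q(z)$ and using (14) gives
$$\mathrm{gap}(p,z)\le\min\{2\delta,\ g(p)-g(q(z))\}+O(\eta\,|p-q(z)|).\tag{17}$$

The last term integrates to $O(\eta D)$. By Lemma 4.3, the first term contributes $O(R\log n)$ over learning rounds. We show that it contributes $O(R\log n+\eta D)$ over earning rounds. Then $E\lesssim R\log n+\eta\sqrt E$, and the lemma follows from $\eta^2\le R$.

For $b\le2$ this is immediate, since $\delta\le M\varepsilon=MR$. Assume $2<b\le3$, so that $\eta=w^{b-1}$.

Let the earning rounds start at $z_1>z_2>\cdots$, and put $q_j=q(z_j)$. From earning round $j$ onward, the width at $q_j$ is at most $M\varepsilon$. Call $j$ a *jump* if $q_j-q_{j+1}>w$. The *anchors* are $q_1$ and the prices $q_{j+1}$ following jumps $j$. A state $z$ in earning round $j$ is *bad* if either

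1. $X(z)$ or $q(z)$ is more than $w$ away from $q_j$; or
2. $q(z)<1$ and $q(z)\in[q^\circ-5w,q^\circ]$ for some anchor $q^\circ$.

*States that are not bad.* If $q(z)=1$, then $q_j=1\in P$. The policy posts $1$, and the gap is zero.

Otherwise $q_j$ is more than $4w$ below the most recent anchor. Since that anchor, the sequence has descended in steps of at most $w$. It has therefore visited both $[q_j+w,q_j+2w]$ and $[q_j+3w,q_j+4w]$. Together with $q_j$, this gives three points, pairwise at least $w$ apart, at which $|g|\le M\varepsilon$.

Within distance $4w$ of $q_j$, the quadratic Taylor polynomial approximates $g$ to $O(\varepsilon)$, and its derivative approximates $g'$ to $O(\varepsilon/w)$. Lagrange interpolation at the three points then gives $|g'|\lesssim\varepsilon/w=\eta$ there. Thus the first term of (17) is $O(\eta|X(z)-q(z)|)$.

It remains to show that the bad states have measure $O(\eta w^{-1}\log n)$. On them the first term of (17) is at most $2M\varepsilon$, so they will contribute $O(R\log n)$.

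*Bad states of the first kind.* Apply (15) at $z_j$ with $h=4CM\eta$, so that the error terms are at most $w/2$. Put $h'=h+2\eta$. Since $|z-z_j|\le2\eta$, both $q_j$ and $q(z)$ lie in $[q(z-h'),q(z+h')]$, and $X(z)$ is within $w/2$ of this interval. The state can be bad of the first kind only if the interval is longer than $w/2$. By (16), such states have measure $O(\eta/w)$.

*Bad states of the second kind.* Define
$$Z(p)=p-(\varphi')^{-1}\big(S'(p)/\hat c\big).$$
Its derivative is bounded and $(b-2)$-Hölder, with constants $O(1)$. For $z\in\mathcal Z$ we have $q(z)>0$ by (3). The first-order condition therefore gives $Z(q(z))\le z$, with equality if $q(z)<1$. Since $q$ is monotone, the states associated with an anchor $q^\circ$ lie in an interval of length at most
$$5w\,\sup\{Z'(p)_+:\ p\in[q^\circ-5w,q^\circ]\cap[0,1]\}.$$
For the anchor $q_1$ this is $O(w)$, and $w\le w^{b-2}=\eta/w$.

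For a jump $j$, let $d_j=q_j-q_{j+1}>w$. We have $Z(q_j)-Z(q_{j+1})\le z_j-z_{j+1}$. So $Z'\le(z_j-z_{j+1})/d_j$ at some point of $[q_{j+1},q_j]$. By Hölder continuity, the states associated with $q_{j+1}$ have measure
$$O\big(z_j-z_{j+1}+w\,d_j^{\,b-2}\big).$$
There are at most $1/w$ jumps. Between $z_j$ and $z_{j+1}$ lie one earning round and possibly some learning rounds. By Lemma 4.3, the terms $z_j-z_{j+1}$ sum over jumps to $O(\eta w^{-1}\log n)$. Finally, $b\le3$ gives
$$\sum_jw\,d_j^{\,b-2}\le w^{b-2}\sum_jd_j\le\eta/w.\qquad∎$$

### 4.4 From Tracking Error to Regret

Put $\delta_*=\Delta+\sqrt{R\log n}$, so that $E\lesssim\delta_*^2$ and $D\lesssim\delta_*$. By (13) and Lemma 2.6,
$$|\hat z-z^*|+|\psi(\hat z)|+|\theta(\hat c,S)-H|\lesssim\Delta.\tag{18}$$
The duration of the tracking phase is therefore
$$\int_{z_{\rm end}}^{\hat z}\frac{dz}{X(z)-z}=\int_{z_{\rm end}}^{\hat z}u\,dz+O(D)=H-\int_0^{z_{\rm end}}u\,dz+O(\delta_*).$$
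The duration is at most $H$, and $u\ge\frac12$. So $z_{\rm end}=-\omega/2$ is impossible for large $n$, and the policy does not abort. The duration is then exactly $H$, which gives $|z_{\rm end}|\lesssim\delta_*$.

Restart the clock at the beginning of tracking, and evaluate this part of the path on an undepleted pool. The function $W$ in (6) is $W_t=z_t-z_{\rm end}e^{t-H}$, so $X_t-W_t\ge\omega-O(\delta_*)>0$. Hence (6) gives
$$\mathrm{Rev}_H(X,S)\ge\hat cH+\int_{z_{\rm end}}^{\hat z}\psi\,dz-E+z_{\rm end}\int_0^He^{t-H}S(X_t)\,dt.\tag{19}$$

The terms of first order in $z_{\rm end}$ cancel. Indeed, by (4) and the Lipschitz continuity of $S$, for almost every $t$,
$$\frac d{dt}\big(e^t\psi(z_t)\big)=e^t\Big(S(q(z_t))+\hat c\,\frac{X_t-q(z_t)}{(q(z_t)-z_t)^2}\Big)=e^t\big(S(X_t)+O(|X_t-q(z_t)|)\big).$$
So the last integral in (19) equals $\psi(z_{\rm end})-e^{-H}\psi(\hat z)+O(D)=\psi(0)+O(\delta_*)$. On the other hand, (18) gives
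$$\int_{z_{\rm end}}^{\hat z}\psi=\int_0^{z^*}\psi-z_{\rm end}\,\psi(0)+O(\delta_*^2).$$
Substituting into (19) and using (5), we obtain
$$\mathrm{Rev}_H(X,S)\ge\mathrm{OPT}_H(S)-O(\delta_*^2).$$

Calibration leaves at least a fraction $e^{-(\lambda-H)}$ of the fluid mass at every valuation. Also $\mathrm{OPT}\le\mathrm{OPT}_H+(\lambda-H)$. Since $\lambda-H\lesssim\Delta^2$, the whole path has $\mathrm{Loss}\lesssim\delta_*^2$. By Lemmas 2.3 and 4.2 and by (11), the regret is
$$O(n\delta_*^2+\sqrt n)=O(n^{\alpha(\beta)}\log^2n).$$
This proves Theorem 4.1. ∎

## 5 Future Work

1. Vanishing revenue: Our constants depend on $r$, and we do not know the exponent when $r$ may tend to zero with $n$.
2. Frequent monitoring: We keep $\lambda$ fixed. The joint dependence on $n$ and $\lambda$ under smooth demand remains to be determined.
3. Computation and logarithms: Algorithm 1 optimizes over a class of functions, and we have not bounded its running time. A factor $\log^2n$ also separates the two theorems.
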